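\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Nbb}{\mathbb{N}}
\newcommand{\dd}{\,\mathrm{d}}

\title[Mat\'ern interpolation in anisotropic cuboids]
{Stability and optimal convergence of Mat\'ern interpolation at random points
in high-dimensional anisotropic cuboids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
This article studies interpolation with a fixed isotropic Mat\'ern kernel,
without regularization, at $N$ independent uniform points in a cuboid with edge
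lengths $k^{-r}$, $r>1/2$, and dimension $\log N\le d\le\infty$. For large $N$,
we prove that the interpolation is stable in $L^2$ in the mean square sense and
that its error on the Sobolev space $H^s$ has the order $(\log N)^{-s(r+1/2)}$
for every $s\in\Nbb$. The constants do not depend on $d$, and no method that
uses $N$ non-adaptive samples has a better order. For regular edge lengths with
faster, but subexponential, decay, the optimal order is attained on average over
the sample sizes between $N$ and $2N$. As an application, we find the exact rate
for parametric functions of finite smoothness with algebraic weights, apart from
one borderline case. This shows which scalings of the parameters are optimal.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
A basic question in scattered data approximation is how well the kernel
interpolant recovers a function which is too rough to belong to the native
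space. In a fixed dimension $d$, optimal rates in $H^s$ are known for
quasi-uniform data sites, see \cite{NWW,Wen}, and random sites are known to
carry information of optimal order, see \cite{KS}. These results require
$s>d/2$ and have constants which depend on $d$. They say nothing about a
function of fixed smoothness that depends on very many variables.

Such functions are common in uncertainty quantification, where the variables
come with decaying weights. Harbrecht, Multerer and Quizi \cite{HMQ} scale Monte
Carlo samples by these weights, fit an isotropic exponential kernel in the
resulting anisotropic cuboid, and make the computation feasible by a dimension
weighted fast multipole method. They propose this for quantities of interest
which lack the smoothness needed for collocation. Their estimates control the
compression of the kernel matrix. They leave open whether the approximant
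converges to such a function, how fast it does so, and whether the scaling is
the right one.

The dimension robust results known to us concern other situations. They treat
functions in the native space, see, e.g., \cite{FHW}, or product kernels on
sparse grids, see, e.g., \cite{AT,Kem}. In learning theory, there are bounds for
interpolation in terms of Mercer eigenfunctions \cite{BS} or of the separation
distance \cite{PRDR}, and there are asymptotics for inner product kernels on data
with slowly decaying variances \cite{WL}. The limits of approximation in
isotropic Sobolev spaces are studied in \cite{KMU} for high-dimensional tori and
in \cite{AGM} for Gaussian measures, where algebraic rates are impossible. Such
limits are usually approached by least squares in a subspace tailored to the
problem, see, e.g., \cite{CM}.

In this article, we show that plain kernel interpolation reaches these limits.
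Let the cuboid have the edge lengths $b_k=k^{-r}$ with $r>1/2$, let
$\log N\le d\le\infty$, and let $I_N$ denote interpolation with a fixed Mat\'ern
kernel at $N$ independent uniform points. For every $s\in\Nbb$ and all large $N$,
we prove
\[
\Ebb\|I_Nf\|_{L^2}^2\lesssim\|f\|_{L^2}^2,\qquad
\Ebb\|f-I_Nf\|_{L^2}^2\lesssim(\log N)^{-s(2r+1)}\|f\|_{H^s}^2
\]
with constants independent of $d$. The rate is logarithmic, but no non-adaptive
sampling method improves it. One and the same interpolant is thus optimal for all
orders of smoothness, although, for $d=\infty$, functions in $H^s$ need not even
be bounded. No tuning of a length scale or a ridge parameter is involved.
Quasi-uniformity of the sites would not suffice for this result.

More generally, we attach a resolution $h$ and an effective dimension $m$ to each
regular weight sequence. If $h$ is small and $\log(1/h)$ is small compared to
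$m$, the optimal error on $H^s$ has the order $(h/\sqrt m)^s$, and interpolation
attains it on average over the sample sizes between $N$ and $2N$. Finally, for
algebraic weights, consider parametric functions whose derivatives up to the
order $s$ carry the weights $k^{-\rho}$, where $1/2<\rho\neq r+1/2$. Then the
error has the exact order $(\log N)^{-s\min\{\rho,r+1/2\}}$. Hence the scaling
$r=\rho$, which corresponds to the choice in \cite{HMQ}, is optimal, as is every
$r>\rho-1/2$, while $r<\rho-1/2$ is not.

The proof has three main ingredients. The first is a bound for the expected
native norm of the interpolant of an arbitrary $L^2$-function, which comes from
the Schur product theorem. The second is a sharp bound for the power function on
the whole cuboid, including its corners. The third is a Jackson inequality with a
dimension independent constant. We use Schoenberg's representation of the kernel
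by Gaussians \cite{Sch} throughout, and we take the idea of expanding the kernel
in weighted total degree polynomials from \cite{HHPS,HMQ}.

The article is organized as follows. Section~\ref{sec:problem} fixes the setting.
Section~\ref{sec:kernels} estimates inverse kernel matrices, and
Section~\ref{sec:power} treats the power function. Stability and the optimal
rates are derived in Section~\ref{sec:error}. Section~\ref{sec:param} deals with
parametric functions, and Section~\ref{sec:conclusion} lists what remains open.

We write $A\lesssim B$ for $A\le CB$, and $A\sim B$ if also $B\lesssim A$. The
positive constants $c$ and $C$ may change from line to line. They may depend on
the kernel and on the parameters $p,c_b,s,\theta,r,\rho$ introduced below, but
never on $d$, $N$, $f$ or the mesh width $\tau$.

\section{Problem statement}\label{sec:problem}
Let $d\in\Nbb\cup\{\infty\}$ and $1=b_1\ge b_2\ge\dots>0$. We equip the cuboid
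$\Bcal=\prod_{k=1}^d[0,b_k]$ with the product $\mu$ of the uniform distributions
and denote the norm of $L^2=L^2(\mu)$ by $\|\cdot\|$. For $s\in\Nbb$, the space
$H^s$ has the norm $\|f\|_{H^s}^2=\sum_{|\alpha|\le s}\|\partial^\alpha f\|^2$.
For $0<\tau\le1$, we set
\[
m_\tau:=\#\{k:b_k\ge\tau\},\qquad M(\tau):=\prod_k\max\{1,b_k/\tau\}.
\]

\begin{definition}
The weights are \emph{regular} if there are $p\in[1,2)$ and $c_b\ge1$ such that
\begin{equation}\label{eq:regular}
\sum_k\min\{1,b_k/\tau\}^p\le c_bm_\tau<\infty\quad\text{for all }0<\tau\le1.
\end{equation}
Given $N\ge2$, the \emph{resolution} $h$ is the solution of $M(h)=N$, and the
\emph{effective dimension} is $m:=m_h$.
\end{definition}

Condition \eqref{eq:regular} holds if $b_k\lesssim(j/k)^rb_j$ for all $k\ge j$ and
some $r>1/2$, as is seen by choosing $p>1/r$ and $j=m_\tau+1$. It also holds for
the unit cube. For $a\ge1$, the definitions give
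\begin{equation}\label{eq:doubling}
a^{m_\tau}M(\tau)\le M(\tau/a)\le a^{m_{\tau/a}}M(\tau),\qquad
m_{\tau/a}\le c_ba^2m_\tau.
\end{equation}
\emph{From now on, the weights are regular and}
\begin{equation}\label{eq:regime}
e^{-c_0m}\le h\le c_0
\end{equation}
\emph{for a sufficiently small constant $c_0>0$.} Thus $m$ exceeds any constant
that we need, and $e^{-cm}$ is bounded by any fixed power of $h/m$ that we need.
Moreover, we have $h\ge1/N$ and $\log N\le m\log(1/h)\le m^2$. If $C\ge1$ is a
constant, then \eqref{eq:doubling} yields
\begin{equation}\label{eq:gain}
m_\tau\sim m\quad\text{and}\quad
C^{m_\tau}M(\tau)\le M(2h)\le2^{-m/(4c_b)}N\qquad\text{for }\tau=2Ch.
\end{equation}

\begin{remark}\label{rem:examples}
For $b_k=k^{-r}$, we have $M(b_j)=(j^j/j!)^r$. If $d\ge\log N$, it follows that
$m\sim\log N$ and $h\sim(\log N)^{-r}$, so \eqref{eq:regime} holds for large $N$.
It also holds for large $N$ whenever $d=\infty$ and $\log(1/b_k)=o(k)$, for
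instance for $b_k=\exp(1-k^\beta)$ with $0<\beta<1$. For the unit cube, we have
$h=N^{-1/d}$ and $m=d$, and \eqref{eq:regime} reads
$C\sqrt{\log N}\le d\le c\log N$.
\end{remark}

We consider kernels of the form
\begin{equation}\label{eq:kernel}
\Kcal(x,y)=\int_0^\infty G_t(x,y)\dd w(t),\qquad G_t(x,y):=e^{-t\|x-y\|_2^2},
\end{equation}
where $w$ is a probability measure on $(0,\infty)$ such that, for some $\nu>0$,
\[
W(t):=w([t,\infty))\sim t^{-\nu}\quad\text{for }t\ge1.
\]
The Mat\'ern kernel with smoothness $\nu$ and length scale $\sigma$ corresponds to
a density proportional to $t^{-1-\nu}e^{-1/(4\sigma^2t)}$. For $\nu=1/2$, it is
the exponential kernel $e^{-\|x-y\|_2/\sigma}$. All these kernels are strictly
positive definite. We denote the native space by $\Hcal$, and the integral
operators on $L^2$ with the kernels $\Kcal$ and $G_t$ by $A$ and $A_t$.

Let $x_1,x_2,\dots$ be independent with law $\mu$. We write $X_n=\{x_1,\dots,x_n\}$,
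$K_n$ for the associated kernel matrix, and $I_nf$ for the kernel interpolant of
$f$ on $X_n$. It is almost surely well defined for every $f\in L^2$. We shall
compare its error with
\begin{equation}\label{eq:D}
D_N(f):=\inf_{g\in\Hcal}\big\{\|f-g\|^2+\kappa\|g\|_\Hcal^2\big\}
=\kappa\big(f,(A+\kappa)^{-1}f\big)_{L^2},\qquad\kappa:=\frac{h^{2\nu}}{N}.
\end{equation}

For a complex measure $\varphi$, we set
\[
\|\varphi\|_t^2:=\iint G_t\dd\varphi\dd\overline\varphi,\qquad
\|\varphi\|_\Kcal^2:=\int\|\varphi\|_t^2\dd w(t).
\]
Both are Hilbert norms, bounded by the total variation, and $\|\cdot\|_t$ is
multiplicative on product measures. The \emph{power function} $P_Y(x)\le1$ of a
finite set $Y$ is the distance in $\|\cdot\|_\Kcal$ from the Dirac measure
$\delta_x$ to the measures supported in $Y$. For $x\notin Y$, the number
$P_Y(x)^{-2}$ is the diagonal entry for $x$ of the inverse kernel matrix of
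$Y\cup\{x\}$. It is also the least value of $\|g\|_\Hcal^2$ subject to $g(x)=1$
and $g|_Y=0$, see \cite{Wen}.

\section{Kernel matrices on anisotropic random data sets}\label{sec:kernels}
Since $\prod_{k\le m}(b_k/h)=N$, integration over the first $m$ coordinates gives
\begin{equation}\label{eq:gauss}
\int_\Bcal G_t(x,y)\dd\mu(x)\le\prod_{k\le m}\frac{\sqrt{\pi/t}}{b_k}
\le\frac{a^{-m}}N\qquad\text{for }y\in\Bcal,\ a\ge1,\ t\ge\frac{\pi a^2}{h^2}.
\end{equation}
A first consequence follows by the usual argument of diagonal dominance.

\begin{lemma}\label{lem:inverse}
For $j\le n\le2N$ and $1\le q\le4$, there holds
\[
\Ebb\big[\|K_n^{-1}\|_2^q\,\big|\,x_j\big]\lesssim(N^{1/m}/h)^{2\nu q}.
\]
\end{lemma}

\begin{proof}
Let $a\ge1$ and $t=\pi a^2N^{2/m}/h^2$. By \eqref{eq:gauss}, the conditional
expectation of $\sum_{i\neq l}G_t(x_i,x_l)$ is at most $4a^{-m}$. If this sum is at
most $1/2$, the matrices of all $G_{t'}$ with $t'\ge t$ have eigenvalues at least
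$1/2$, and so $\|K_n^{-1}\|_2\le2/W(t)$. Hence
$\|K_n^{-1}\|_2\lesssim(aN^{1/m}/h)^{2\nu}$, except with conditional probability
$8a^{-m}$. Integrating this tail bound yields the claim, since we may assume
$m\ge16\nu$.
\end{proof}

The factor $N^{1/m}$ is caused by the closest pair of sites. It is absent from a
single diagonal entry.

\begin{lemma}\label{lem:diagonal}
For $n\le2N$ and every $x\in\Bcal$, there holds
$\Ebb\,P_{X_n}(x)^{-2}\lesssim h^{-2\nu}$.
\end{lemma}

\begin{proof}
Set $x_0:=x$, $t_l:=\pi4^{l+1}/h^2$ and $\epsilon_l:=2\cdot2^{-(l+1)m}$ for
$l\ge0$. For $0\le i\le n$, let $l(i)$ be the least $l$ with
$\sum_{j\neq i}G_{t_l}(x_i,x_j)\le1/2$, and define
\[
\psi_i:=\frac1{W(t_{l(i)})}\int_{[t_{l(i)},\infty)}G_t(\cdot,x_i)\dd w(t).
\]
Then $\psi_i(x_i)=1$. As the part of \eqref{eq:kernel} that is omitted here is
positive semidefinite, we have
$\|\psi_i\|_\Hcal^2\le1/W(t_{l(i)})\lesssim h^{-2\nu}4^{\nu l(i)}$.

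Let $E_{ij}:=\psi_i(x_j)$ for $i\neq j$ and $E_{ii}:=0$. This matrix has row sums
at most $1/2$, and $0\le E_{ij}\le G_{t_0}(x_i,x_j)$. Thus
$\Gamma:=\sum_{k\ge0}E^k$ has row sums at most $2$. The function
$g=\sum_i[(\operatorname{Id}+E)^{-1}]_{0i}\psi_i$ equals one at $x$ and vanishes on
$X_n$. Therefore,
\begin{equation}\label{eq:walks}
P_{X_n}(x)^{-2}\le\Big(\sum_i\Gamma_{0i}\|\psi_i\|_\Hcal\Big)^2
\lesssim h^{-2\nu}\sum_i\Gamma_{0i}4^{\nu l(i)}.
\end{equation}
The entry $\Gamma_{0i}$ is a sum over walks from $0$ to $i$. By loop erasure,
every walk consists of a path with distinct vertices and one closed walk at each
of these vertices. The closed walks at a vertex have total weight at most $2$.
Consequently,
\[
\Gamma_{0i}\le\sum_{k\ge0}2^{k+1}
\sum_{\substack{0=i_0,\dots,i_k=i\\ \text{distinct}}}\
\prod_{v=1}^kG_{t_0}(x_{i_{v-1}},x_{i_v}).
\]
Moreover, the definition of $l(i)$ implies
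\[
4^{\nu l(i)}\le1+2\sum_{l\ge0}4^{\nu(l+1)}\sum_{j\neq i}G_{t_l}(x_i,x_j).
\]
We insert both bounds into \eqref{eq:walks} and integrate from the end of the path
to its start. By \eqref{eq:gauss}, summing over an index and integrating the
corresponding point against $G_{t_l}$ costs at most $\epsilon_l$. For paths of
length $k$, the term $1$ thus gives $\epsilon_0^k$, and the indices $j$ off the
path give $\epsilon_0^k\epsilon_l$. For each of the $k$ indices $j$ on the path, we
bound the last factor of the product by one and obtain
$\epsilon_0^{k-1}\epsilon_l$. The expectation of the last sum in \eqref{eq:walks} is
hence bounded by a multiple of
\[
\sum_{k\ge0}2^k\big(\epsilon_0^k+k\epsilon_0^{k-1}\big)
\Big(1+\sum_{l\ge0}4^{\nu l}\epsilon_l\Big),
\]
which is bounded for $m\ge2\nu+3$.
\end{proof}

The next lemma shows that, in expectation, the off-diagonal entries of $K_n^{-1}$
can only decrease the native norm of an interpolant. This is what allows us to
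treat functions without any smoothness.

\begin{lemma}\label{lem:schur}
For $2\le n\le2N$ and $u\in L^2$, there holds
\[
\Ebb\|I_nu\|_\Hcal^2\le n\int_\Bcal u(x)^2\,\Ebb\,P_{X_{n-1}}(x)^{-2}\dd\mu(x)
\lesssim Nh^{-2\nu}\|u\|^2.
\]
\end{lemma}

\begin{proof}
With $Q:=K_n^{-1}$, we have $\|I_nu\|_\Hcal^2=\sum_{i,j}Q_{ij}u(x_i)u(x_j)$. The
diagonal terms give the middle expression, which is bounded by
Lemma~\ref{lem:diagonal}. The other terms are integrable because
$Q_{ij}^2\le Q_{ii}Q_{jj}$. It remains to show $\Ebb[Q_{12}u(x_1)u(x_2)]\le0$.

Fix $Y=\{x_3,\dots,x_n\}$. For $x\notin Y$, project $\Kcal(\cdot,x)$ onto the
orthogonal complement of $\{\Kcal(\cdot,y):y\in Y\}$ and normalize the result to a
unit vector $k_x$. Set $R:=(k_{x_1},k_{x_2})_\Hcal$, so that $|R|<1$ almost surely,
and $v:=u/P_Y$. For almost every $Y$, we have $v\in L^2$ by
Lemma~\ref{lem:diagonal}. The leading $2\times2$ block of $Q$ is the inverse of the
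Gram matrix of $P_Y(x_1)k_{x_1}$ and $P_Y(x_2)k_{x_2}$. Hence,
\[
Q_{12}u(x_1)u(x_2)=-\frac{R}{1-R^2}v(x_1)v(x_2)=-\sum_{l\ge0}R^{2l+1}v(x_1)v(x_2).
\]
At each point, all terms of the series have the same sign, so we may integrate
term by term. The integral of $R^{2l+1}v(x_1)v(x_2)$ over $x_1$ and $x_2$ is the
squared norm of $\int v(x)k_x^{\otimes(2l+1)}\dd\mu(x)$ and thus nonnegative.
\end{proof}

\section{Weighted total degree approximation and the power function}
\label{sec:power}
Bisect each edge of $\Bcal$ until its pieces have length at most $\tau$. This gives
nested partitions $\Tcal_\tau$ of $\Bcal$ into congruent cells, with
$\#\Tcal_\tau\le2^{m_\tau}M(\tau)$. The first $m_\tau$ edges of a cell are longer
than $\tau/2$. For a cell $Z$, let $\mu_Z$ be its uniform distribution, and let
$p_{Z,\alpha}$ be the tensorized Legendre polynomials, orthonormal in $L^2(\mu_Z)$.
They satisfy $p_{Z,\alpha}^2\le\prod_k(2\alpha_k+1)$ on $Z$. Given a partition and
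a finite index set $\Lambda$, we set
\[
\Pi\varphi:=\sum_Z\sum_{\alpha\in\Lambda}
\Big(\int_Zp_{Z,\alpha}\dd\varphi\Big)p_{Z,\alpha}\mu_Z,\qquad
L_\Lambda:=\sum_{\alpha\in\Lambda}\prod_k(2\alpha_k+1).
\]

\begin{lemma}\label{lem:poly}
Let $\tau,\eta,\varepsilon\in(0,1]$ and consider the partition $\Tcal_{\eta\tau}$.
There is a weighted total degree set $\Lambda$ such that
\[
\|\delta_y-\Pi\delta_y\|_t\le\varepsilon\quad\text{for }y\in\Bcal,\ t\le256/\tau^2,
\qquad\text{and}\qquad
L_\Lambda\le\varepsilon^{-C}\exp\big(C\eta^{1-p/2}m_\tau\big).
\]
The constant $C$ depends only on $p$ and $c_b$.
\end{lemma}

\begin{proof}
Consider first an interval of length $\ell$ with orthonormal Legendre polynomials
$p_j$, and let $g_{jl}$ be the Legendre coefficients of $e^{-t(u-u')^2}$. The
coefficients of $(u-u')^{2i}$ vanish for $j+l>2i$ and have Euclidean norm at most
$\ell^{2i}$. Since $\sum_{j\le2i}p_j^2\le(2i+1)^2\le9^i$, the Cauchy--Schwarz
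inequality gives, for $R\ge1$,
\begin{equation}\label{eq:1d}
\sum_{j,l}R^{j+l}|g_{jl}p_j(y)p_l(y)|
\le\sum_{i\ge0}\frac{(9tR^2\ell^2)^i}{i!}=e^{9tR^2\ell^2}.
\end{equation}
Now set $\epsilon_k:=\min\{\eta,b_k/\tau\}$ and $p':=1+p/2$. The cells have edges at
most $\tau\epsilon_k$, and \eqref{eq:regular} implies
$S:=\sum_k\epsilon_k^{p'}\le c_b\eta^{1-p/2}m_\tau$. We choose
\[
R_k:=2\epsilon_k^{p'/2-1},\qquad q:=\log(1/\varepsilon)+4608\,S,\qquad
\Lambda:=\Big\{\alpha:\sum_k\alpha_k\log R_k\le q\Big\}.
\]
This set is finite. Let $d<\infty$ and $y\in Z$. The Legendre series of the entire
function $G_t$ converges absolutely and uniformly on $Z\times Z$, and
$\|\delta_y-\Pi\delta_y\|_t^2$ is the value at $(y,y)$ of the terms with both indices
outside $\Lambda$. By \eqref{eq:1d}, it is at most
\[
e^{-2q}\prod_ke^{9tR_k^2\tau^2\epsilon_k^2}\le e^{-2q+9216\,S}=\varepsilon^2.
\]
For $d=\infty$, we apply this to the Gaussian in the first $d'$ coordinates, which
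tends to $G_t$ uniformly as $d'\to\infty$.

Finally, let $\vartheta:=p'/(1-p'/2)\ge2$. Then
$z_k:=R_k^{-\vartheta}\le\epsilon_k^{p'}/4\le1/4$, and
\[
L_\Lambda\le e^{\vartheta q}\prod_k\sum_{j\ge0}(2j+1)z_k^j
=e^{\vartheta q}\prod_k\frac{1+z_k}{(1-z_k)^2}\le e^{\vartheta q+S}.\qedhere
\]
\end{proof}

For $t$ slightly beyond $256/\tau^2$, we only know that $\|\Pi\delta_y\|_t$ is at
most exponentially large in $m_\tau$. We therefore smooth $\delta_y$ before
projecting, in a way which is bounded for all $t$ simultaneously.

\begin{lemma}\label{lem:smooth}
There is a constant $\eta\in(0,1]$ with the following property. If $m_\tau$ is
sufficiently large, there is an index set $\Lambda$ with $\#\Lambda\le2^{m_\tau}$
such that, for every $x\in\Bcal$, some measure
\[
\psi=\sum_{Z\in\Tcal_{\eta\tau}}\sum_{\alpha\in\Lambda}c_{Z,\alpha}p_{Z,\alpha}\mu_Z
\quad\text{with}\quad\sum_{Z,\alpha}|c_{Z,\alpha}|\le2^{m_\tau}
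\]
satisfies $\|\delta_x-\psi\|_\Kcal^2\lesssim\tau^{2\nu}+e^{-cm_\tau}$.
\end{lemma}

\begin{proof}
Write $n:=m_\tau$ in this proof. We apply Lemma~\ref{lem:poly} with
$\varepsilon=e^{-2\gamma n}$ and fix the constants $\gamma,\eta>0$ so small that
\begin{equation}\label{eq:choice}
e^{\gamma n}\sqrt{L_\Lambda}\le(4/3)^n.
\end{equation}
We also fix an integer $J\ge1$ with $J\sim n$ and
$\sum_{j\le2J}\binom nj\le e^{\gamma n}$.

Let $\delta^{(k)}$ be the Dirac measure at the $k$-th coordinate of $x$. For $k\le n$,
let $u_k$ be the uniform distribution on the $k$-th edge of the cell of
$\Tcal_\tau$ that contains $x$. For $z\in\mathbb C$, define
\[
\Phi(z):=\bigotimes_{k\le n}\Big(\frac{1+z}2\delta^{(k)}+\frac{1-z}2u_k\Big)
\otimes\bigotimes_{k>n}\delta^{(k)}=\sum_{j=0}^nz^j\Phi_j.
\]
Then $\Phi(1)=\delta_x$. For $|z|=1$, the number $(1+z)(1-\overline z)$ is purely
imaginary. The squared norm of the $k$-th factor is therefore
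$\frac14|1+z|^2+\frac14|1-z|^2\|u_k\|_t^2\le1$, and $\|\Phi(z)\|_t\le1$ for all $t$.
We take the de la Vall\'ee Poussin mean
\[
\varphi:=\sum_{j\le2J}\min\{1,2-j/J\}\Phi_j.
\]
It is an integral of $\Phi$ over the unit circle against a kernel with $L^1$-norm at
most $3$. Hence $\|\varphi\|_t\le3$ for all $t$.

Next, we have $|(\delta^{(k)},u_k-\delta^{(k)})_t|\le t\tau^2$ and
$\|u_k-\delta^{(k)}\|_t^2\le2t\tau^2$. For $|z|=2$, this gives
$\|\Phi(z)\|_t^2\le(1+8t\tau^2)^n$. By Cauchy's estimate,
\begin{equation}\label{eq:smallt}
\|\delta_x-\varphi\|_t\le\sum_{j>J}\|\Phi_j\|_t\le2^{-J}e^{4nt\tau^2}\le e^{-J/4}
\quad\text{for }t\tau^2\le\frac J{10n}.
\end{equation}

Expanding the product, we write $\varphi=\sum_Sc_S\pi_S$. Here, $S$ runs through the
subsets of $\{1,\dots,n\}$, and $\pi_S$ is the product of the $u_k$ with $k\in S$ and
the $\delta^{(k)}$ with $k\notin S$. The coefficient of $z^j$ in
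$(1+z)^{n-|S|}(1-z)^{|S|}$ has modulus at most $\binom nj$, so
$|c_S|\le2^{-n}e^{\gamma n}$. In particular, $\varphi$ has total variation at most
$e^{\gamma n}$.

We set $\psi:=\Pi\varphi$. By \eqref{eq:choice}, both $\#\Lambda$ and
$\sum|c_{Z,\alpha}|$ are at most $e^{\gamma n}L_\Lambda\le2^n$. For $t\le256/\tau^2$,
Lemma~\ref{lem:poly} yields $\|\varphi-\psi\|_t\le e^{-\gamma n}$.

Now let $t>256/\tau^2$. Then $\|u_k\|_t^2\le2\sqrt{\pi/t}/\tau\le1/4$. Since
$\Tcal_{\eta\tau}$ refines $\Tcal_\tau$, only indices $\alpha$ which vanish on $S$
contribute to $\Pi\pi_S$. Thus $\Pi\pi_S$ is the product of the $u_k$, $k\in S$, with a
measure in the other coordinates. The latter has a density with $L^2$-norm at most
$\sqrt{L_\Lambda}$ with respect to a probability measure. It follows that
$\|\Pi\pi_S\|_t\le2^{-|S|}\sqrt{L_\Lambda}$ and
\[
\|\psi\|_t\le e^{\gamma n}\sqrt{L_\Lambda}\,(3/4)^n\le1.
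\]
Altogether, $\|\delta_x-\psi\|_t$ is at most $5$ for all $t$, and it is at most
$2e^{-cn}$ in the range of \eqref{eq:smallt}. The complement of this range has
$w$-measure $\lesssim\tau^{2\nu}$. Integration with respect to $w$ completes the
proof.
\end{proof}

We can now show that random sites minimize the maximum of the power function up to a
constant.

\begin{theorem}\label{thm:power}
Let $Y$ consist of at least $N/2$ independent points with law $\mu$. For every
$a>0$, there holds
\[
\sup_{x\in\Bcal}P_Y(x)\lesssim h^\nu
\]
with probability at least $1-C_aN^{-a}$. Conversely, every set $Y$ of at most $2N$
points satisfies $\|P_Y\|\gtrsim h^\nu$.
\end{theorem}

\begin{proof}
With $\eta$ from Lemma~\ref{lem:smooth}, let
$N_0:=2\cdot16^{m_\tau}\#\Tcal_{\eta\tau}$. By \eqref{eq:doubling}, we have
$N_0\le C^{m_\tau}M(\tau)$ with $C$ independent of $\tau$. We choose $\tau=2Ch$, so
that $N_0\le2^{-cm}N$ by \eqref{eq:gain}.

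The density of $p_{Z,\alpha}\mu_Z$ with respect to $\mu$ has the second moment
$\#\Tcal_{\eta\tau}$. The Monte Carlo approximation of this measure from $N_0$ points
therefore has a mean square error of at most $16^{-m_\tau}/2$ in $\|\cdot\|_\Kcal$.
Its error is at most $4^{-m_\tau}$ with probability at least $1/2$. The set $Y$
contains at least $2^{cm-1}-1$ independent groups of $N_0$ points, and there are at
most $N$ pairs $(Z,\alpha)$. Hence, except with probability $2N\cdot2^{-2^{cm-1}}$,
each $p_{Z,\alpha}\mu_Z$ is within $4^{-m_\tau}$ of a measure supported in $Y$. This
probability is at most $C_aN^{-a}$ because $\log N\le m^2$. Outside the exceptional
event, Lemma~\ref{lem:smooth} and \eqref{eq:regime} give, for all $x$,
\[
P_Y(x)^2\lesssim\tau^{2\nu}+e^{-cm_\tau}+4^{-m_\tau}\lesssim h^{2\nu}.
\]

For the converse, subtracting the interpolant of the kernel from $\Kcal$ changes $A$
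by an operator of rank at most $2N$. It leaves a positive semidefinite operator with
trace $\|P_Y\|^2$. Hence $\|P_Y\|^2\ge\sum_{j>2N}\lambda_j(A)$. Let $T:=16\pi/h^2$ and
$A':=\int_{[T,\infty)}A_t\dd w(t)\le A$. This operator has trace $W(T)$, and its norm
is at most $W(T)/(4N)$ by \eqref{eq:gauss} and Schur's test. Therefore,
$\sum_{j>2N}\lambda_j(A)\ge W(T)/2\gtrsim h^{2\nu}$.
\end{proof}

\section{Stability and convergence of the kernel interpolant}\label{sec:error}
\subsection{Stability}
The upper bound for the power function and the bounds for the inverse kernel matrix
involve the same power of $h$. This leads to the following result.

\begin{theorem}\label{thm:stable}
Let the weights be regular, let \eqref{eq:regime} hold, and let the kernel be of the
form \eqref{eq:kernel}. Then every $f\in L^2$ satisfies
\[
\frac1N\sum_{n=N}^{2N-1}\Ebb\|f-I_nf\|^2\lesssim D_N(f)
\qquad\text{and}\qquad
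\Ebb\|f-I_Nf\|^2\lesssim N^{4\nu/m}D_N(f).
\]
\end{theorem}

\begin{proof}
Fix $g\in\Hcal$, and set $u:=f-g$ and $D:=\|u\|^2+\kappa\|g\|_\Hcal^2$. For $n\le2N$,
we have
\begin{equation}\label{eq:split}
\|I_nf\|_\Hcal^2\le2\|g\|_\Hcal^2+2\|I_nu\|_\Hcal^2
\le2\|g\|_\Hcal^2+2\|K_n^{-1}\|_2\sum_{j\le n}u(x_j)^2.
\end{equation}
Let $\Omega$ be the event that the upper bound of Theorem~\ref{thm:power} holds for
all sets $X_N\setminus\{x_i\}$. If it fails for such a set, it also fails for
$X_N\setminus\{x_i,x_j\}$, which is independent of $x_j$. Thus the probability of
$\Omega^c$, given any one $x_j$, is at most $C_aN^{-a}$ for every $a$. Using
\eqref{eq:split}, the conditional Cauchy--Schwarz inequality,
Lemma~\ref{lem:inverse} and $h\ge1/N$, we infer
\begin{equation}\label{eq:bad}
\Ebb\big[1_{\Omega^c}\|K_n^{-1}\|_2\|I_nf\|_\Hcal^2\big]\lesssim D.
\end{equation}
Note that $\|K_n^{-1}\|_2\ge1$.

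The Newton form of the interpolant, see \cite{MS}, gives
\[
(f-I_nf)(x_{n+1})^2=P_{X_n}(x_{n+1})^2
\big(\|I_{n+1}f\|_\Hcal^2-\|I_nf\|_\Hcal^2\big).
\]
The left-hand side has the expectation $\Ebb\|f-I_nf\|^2$. As $P_{X_n}\le P_{X_N}$ for
$n\ge N$, summation yields
\[
\sum_{n=N}^{2N-1}\Ebb\|f-I_nf\|^2
\le\Ebb\Big[\sup_xP_{X_N}(x)^2\,\|I_{2N}f\|_\Hcal^2\Big]
\lesssim h^{2\nu}\Ebb\|I_{2N}f\|_\Hcal^2+D\lesssim ND.
\]
Here we used \eqref{eq:bad}, the first inequality in \eqref{eq:split}, and
Lemma~\ref{lem:schur}.

For the second claim, let $Q:=K_{N+1}^{-1}$ and $y:=[f(x_i)]_{i\le N+1}$. If $x_i$ is
left out of $X_{N+1}$, the interpolation error at $x_i$ is $(Qy)_i/Q_{ii}$, see
\cite{Rip}. By exchangeability,
\[
(N+1)\Ebb\|f-I_Nf\|^2=\Ebb\sum_i\frac{(Qy)_i^2}{Q_{ii}^2}
\le\Ebb\Big[\max_iQ_{ii}^{-2}\,\|Q\|_2\|I_{N+1}f\|_\Hcal^2\Big].
\]
We always have $Q_{ii}^{-1}\le1$, and $Q_{ii}^{-1}\lesssim h^{2\nu}$ on $\Omega$. By
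\eqref{eq:split}, \eqref{eq:bad} and Lemma~\ref{lem:inverse}, the right-hand side is
bounded by a multiple of
\[
D+h^{4\nu}\big((N^{1/m}/h)^{2\nu}\|g\|_\Hcal^2+N(N^{1/m}/h)^{4\nu}\|u\|^2\big)
\lesssim N^{1+4\nu/m}D.
\]
Taking the infimum over $g$ proves both claims.
\end{proof}

\subsection{A Jackson inequality}
It remains to estimate $D_N(f)$. Extending $f$ beyond $\Bcal$ would cost a factor in
every coordinate, so we work with an orthonormal basis instead. Fix $s\in\Nbb$ and
$0<\theta\le1-p/2$, and note that $\theta\le1/2$. Let $e_0,e_1,\dots$ be the
$L^2(0,1)$-orthonormal solutions of
\[
\big(e_j^{(s)},v^{(s)}\big)_{L^2(0,1)}=\xi_j^{2s}(e_j,v)_{L^2(0,1)}
\quad\text{for all }v\in H^s(0,1).
\]
This basis goes back to Kolmogorov, see \cite{Pin}. For $j<s$, we have $\xi_j=0$ and
take the Legendre polynomials, so that $e_0=1$. For $j\ge s$, there holds
$\xi_j\sim j$.

We need two properties of $u=\sum_ju_je_j$. First,
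\begin{equation}\label{eq:jackson1}
\sum_j\xi_j^{2i}u_j^2\lesssim\|u^{(i)}\|^2\quad\text{for }1\le i\le s.
\end{equation}
Indeed, interpolation between $L^2$ and $H^s$ bounds the sum by $\|u\|_{H^i}^2$. The
sum does not change if a polynomial of degree less than $i$ is subtracted from $u$,
and Poincar\'e's inequality applies. Second, let $V_\xi$ be the span of all $e_j$ with
$\xi_j\le\xi$. Then
\begin{equation}\label{eq:bernstein}
\|u^{(i)}\|\le C\xi^i\|u\|\quad\text{for all }i\ge0,\ u\in V_\xi,\ \xi\ge1.
\end{equation}
For multiples $i$ of $2s$, this holds with $C=1$ because
$e_j^{(2s)}=(-1)^s\xi_j^{2s}e_j$. The other orders follow from the interpolation
inequality in $H^{2s}(0,1)$.

Let $T_\beta$ be the integral operator on $L^2(0,1)$ with the kernel
$e^{-\beta^2(x-y)^2}$. It is positive and injective. We set $\omega_\beta(0):=0$ and
\[
\omega_\beta(j):=\xi_j^2\min\{\beta^{-2},\beta^{-2\theta}\}+\log(1+\beta^{-2})
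\quad\text{for }j\ge1.
\]

\begin{lemma}\label{lem:uni}
For all $\beta>0$ and all finite sums $u=\sum_ju_je_j$, there holds
\[
\|T_\beta^{-\theta/2}u\|^2\le\big(1+C\min\{1,\beta\}^p\big)\max\{1,\beta\}^\theta
\sum_ju_j^2e^{C\omega_\beta(j)}.
\]
\end{lemma}

\begin{proof}
The native space of the Gaussian consists of entire functions and has the norm
\[
|g|_\beta^2=\frac{2\beta^2}\pi\iint_{\mathbb R^2}|g(x+\mathrm iy)|^2
e^{-4\beta^2y^2}\dd x\dd y.
\]
In particular, $|x^ie^{-\beta^2x^2}|_\beta^2=i!/(2\beta^2)^i$, see
\cite[Section 4.4]{SC}. Since $\|T_\beta^{-1/2}g\|\le|g|_\beta$, H\"older's inequality
gives
\begin{equation}\label{eq:holder}
\|T_\beta^{-\theta/2}g\|\le|g|_\beta^\theta\|g\|^{1-\theta}.
\end{equation}
We apply this to the terms of series, which is permitted as $T_\beta^{-\theta/2}$ is
closed.

\emph{The case $\beta\ge1$.} Let $u\in V_\xi$ with $\xi\ge1$. By \eqref{eq:bernstein}
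and Taylor's formula, $\|u(\cdot+z)\|\lesssim e^{\xi|z|}\|u\|$ for all
$z\in\mathbb C$. For $L=0,1,\dots$, set $g_L:=u\chi_L$ with
\[
\chi_L(z):=\frac\beta{\sqrt\pi}\int_{-L/\beta}^{1+L/\beta}e^{-\beta^2(z-v)^2}\dd v.
\]
On $[0,1]$, we have $1-e^{-L^2}\le\chi_L\le\chi_{L+1}\le1$. Moreover,
$|\chi_L(x+\mathrm iy)|^2\le e^{2\beta^2y^2}\chi_L(x)$. The interval of integration is
covered by the $2L+1$ intervals $[0,1]+l/\beta$, $|l|\le L$. Hence,
\[
|g_L|_\beta^2\lesssim\beta^3(2L+1)\|u\|^2
\iint e^{-\beta^2v^2-2\beta^2y^2+2\xi(L/\beta+|v|+|y|)}\dd v\dd y
\lesssim\beta e^{L^2+4\xi^2/\beta^2}\|u\|^2.
\]
Applying \eqref{eq:holder} to $u=g_0+\sum_L(g_{L+1}-g_L)$ gives
$\|T_\beta^{-\theta/2}u\|\lesssim\beta^{\theta/2}e^{\xi^2/\beta^2}\|u\|$. We split a
general $u$ into the parts $v_l$ with $l\beta\le\xi_j<(l+1)\beta$ and obtain
\[
\|T_\beta^{-\theta/2}u\|\lesssim\beta^{\theta/2}\sum_{l\ge0}e^{(l+1)^2}\|v_l\|
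\lesssim\beta^{\theta/2}\Big(\sum_{l\ge0}e^{6l^2}\|v_l\|^2\Big)^{1/2}.
\]
This proves the claim, since $l^2\le\omega_\beta(j)$ for the indices $j$ in $v_l$.

\emph{The case $\beta<1$.} We expand
\[
e_j(x)=\sum_{i,l\ge0}\frac{e_j^{(i)}(0)}{i!}\frac{\beta^{2l}}{l!}\,
x^{i+2l}e^{-\beta^2x^2}.
\]
From \eqref{eq:holder} and $(i+2l)!\le3^{i+2l}\,i!\,(l!)^2$, we get
\[
\|T_\beta^{-\theta/2}e_j\|\le
\sum_{i\ge0}\frac{|e_j^{(i)}(0)|(2\beta^{-\theta})^i}{\sqrt{i!}}\;
\sum_{l\ge0}\frac{(2\beta^{2-2\theta})^l}{\sqrt{l!}}.
\]
The second sum is at most $1+C\beta^p$. The first sum equals one for $j=0$ and is at
most $C\beta^{-s}$ for $j<s$. For $j\ge s$, we use
$|e_j^{(i)}(0)|\lesssim\max\{1,\xi_j\}^{i+1}$, which follows from
\eqref{eq:bernstein}, and $\sum_iy^i/\sqrt{i!}\le\sqrt2e^{y^2}$. For all $j\ge1$, this
shows $\|T_\beta^{-\theta/2}e_j\|^2\lesssim e^{C'\omega_\beta(j)}$ with a constant $C'$.
By the Cauchy--Schwarz inequality,
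\[
\|T_\beta^{-\theta/2}u\|^2\le\Big(1+C\beta^p+C\sum_{j\ge1}e^{-\omega_\beta(j)}\Big)
\sum_ju_j^2e^{(C'+1)\omega_\beta(j)}.
\]
Finally, $\sum_{j\ge1}e^{-\omega_\beta(j)}\le\beta^2\sum_je^{-\xi_j^2}\lesssim\beta^p$.
\end{proof}

In the multivariate case, we transport $f$ to the unit cube by setting
$F(\zeta):=f(b_1\zeta_1,b_2\zeta_2,\dots)$. This preserves the $L^2$-norm.

\begin{theorem}\label{thm:jackson}
Let $a_k:=\min\{(h/b_k)^2,(h/b_k)^{2\theta}\}$. If $F$ has weak derivatives in $L^2$ up
to the order $s$, then
\[
D_N(f)\lesssim m^{-s}\sum_{|\alpha|=s}a^\alpha\|\partial^\alpha F\|^2
+\sum_{k:\,b_k\le e^{-cm}}\|\partial_kF\|^2+e^{-cm}\|F\|^2.
\]
\end{theorem}

\begin{proof}
Let $\tau\in[h,1]$ and write $n:=m_\tau$. We expand $F$ in the orthonormal basis
$\prod_ke_{j_k}(\zeta_k)$ with coefficients $F_j$, where $j$ runs through the finitely
supported multi-indices. Let $f_0$ be the part of $f$ that belongs to the finite set
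of all $j$ with
\begin{equation}\label{eq:low}
\sum_k\omega_{b_k/\tau}(j_k)\le2n.
\end{equation}
Then $D_N(f)\le2D_N(f_0)+2\|f-f_0\|^2$.

By the assumption on $W$, there is a constant $C$ such that the interval
$U=[\tau^{-2},C\tau^{-2}]$ has $w(U)\gtrsim\tau^{2\nu}$. Thus
$\kappa':=\kappa/w(U)\lesssim1/N$. We have $A\ge\int_UA_t\dd w(t)$, and the inverse is
operator decreasing and operator convex. Hence \eqref{eq:D} gives
\[
D_N(f_0)\le\sup_{t\in U}\kappa'\big(f_0,(A_t+\kappa')^{-1}f_0\big)_{L^2}.
\]
For $d<\infty$, the operator $A_t$ is the tensor product of the $T_{\beta_k}$ with
$\beta_k=b_k\sqrt t\ge b_k/\tau$. We use
$\kappa'/(\lambda+\kappa')\le(\kappa'/\lambda)^\theta$ and the tensor product of the
estimates of Lemma~\ref{lem:uni}. As $\omega_\beta$ decreases in $\beta$, it follows from
\eqref{eq:low}, \eqref{eq:regular} and \eqref{eq:doubling} that
\[
\kappa'\big(f_0,(A_t+\kappa')^{-1}f_0\big)_{L^2}
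\le\big(\kappa'M(t^{-1/2})\big)^\theta e^{Cn}\|f\|^2
\le\Big(\frac{C_1^nM(\tau)}N\Big)^\theta\|f\|^2
\]
with $C_1\ge1$ independent of $\tau$. For $d=\infty$, the same bound holds, because $f_0$
depends on finitely many variables and $A_t$ is the norm limit of the operators for the
Gaussians in the first $d'$ coordinates. We now choose $\tau=2C_1h$. Then
\eqref{eq:gain} yields $n\sim m$ and $D_N(f_0)\le e^{-cm}\|f\|^2$.

To estimate $f-f_0$, set $\tilde a_k:=\min\{(\tau/b_k)^2,(\tau/b_k)^{2\theta}\}$ and
$a_k':=\log(1+\tau^2/b_k^2)$. Both are bounded by a multiple of $a_k$. An index $j$
which violates \eqref{eq:low} belongs to one of three classes.

(i) There holds $\sum_k\tilde a_k\xi_{j_k}^2>n$. These indices contribute at most
\[
n^{-s}\sum_j\Big(\sum_k\tilde a_k\xi_{j_k}^2\Big)^sF_j^2
\lesssim m^{-s}\sum_{|\alpha|=s}a^\alpha\|\partial^\alpha F\|^2.
\]
Here we expanded the power and applied \eqref{eq:jackson1} in each of the at most $s$
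variables that occur in a term.

(ii) There holds $\sum_{k\in\operatorname{supp}j}a_k'>n$, and each summand is at most
$n/(2s)$. Choosing $k_1,\dots,k_s$ one after another, we see that the sum of
$a_{k_1}'\cdots a_{k_s}'$ over the tuples of distinct elements of
$\operatorname{supp}j$ is at least $(n/2)^s$. By Poincar\'e's inequality, the sum of
$F_j^2$ over all $j$ with $j_{k_1},\dots,j_{k_s}\ge1$ is at most
$\|\partial_{k_1}\cdots\partial_{k_s}F\|^2$. This class thus obeys the same bound as the
first.

(iii) Some $k\in\operatorname{supp}j$ has $a_k'>n/(2s)$, and hence $b_k\le e^{-cm}$. For
each such $k$, Poincar\'e's inequality bounds the contribution by $\|\partial_kF\|^2$.
\end{proof}

\subsection{Optimal rates}
By a \emph{sampling method} with $n$ sites, we mean a measurable, possibly randomized and
nonlinear, reconstruction $\mathcal Rf$ from the values of $f$ at $n$ sites that are
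chosen independently of $f$. Our lower bounds use a standard averaging argument.

\begin{lemma}\label{lem:lower}
Let $V$ be a finite-dimensional space of continuous functions with $\dim V\ge2n$, and let
$\varepsilon>0$. Every sampling method with $n$ sites satisfies
\[
\sup\big\{\Ebb\|f-\mathcal Rf\|^2:f\in V,\ \|f\|=\varepsilon\big\}\ge\varepsilon^2/2.
\]
\end{lemma}

\begin{proof}
Fix the randomness of the method and draw $f$ uniformly from the sphere. Let $f'$ be the
orthogonal projection of $f$ onto the subspace of functions that vanish at the sites.
Changing the sign of $f'$ preserves both the law of $f$ and the data. The mean square
error is hence at least the mean of $\|f'\|^2$, which is at least $\varepsilon^2/2$.
\end{proof}

We arrive at the main result.

\begin{theorem}\label{thm:main}
Let $s\in\Nbb$, let the weights be regular, let \eqref{eq:regime} hold, and let the kernel
be of the form \eqref{eq:kernel}. Then every $f\in H^s$ satisfies
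\[
\frac1N\sum_{n=N}^{2N-1}\Ebb\|f-I_nf\|^2
\lesssim\Big(\frac{h^2}m\Big)^s\|f\|_{H^s}^2.
\]
The same bound, multiplied by $N^{4\nu/m}$, holds for $\Ebb\|f-I_Nf\|^2$. Conversely,
every sampling method with at most $2N$ sites satisfies
\[
\sup_{\|f\|_{H^s}\le1}\Ebb\|f-\mathcal Rf\|^2\gtrsim\Big(\frac{h^2}m\Big)^s.
\]
\end{theorem}

\begin{proof}
We have $\|\partial^\alpha F\|=b^\alpha\|\partial^\alpha f\|$ and $a_kb_k^2\le h^2$.
Theorem~\ref{thm:jackson} and \eqref{eq:regime} therefore give
\[
D_N(f)\lesssim\big((h^2/m)^s+e^{-cm}\big)\|f\|_{H^s}^2\lesssim(h^2/m)^s\|f\|_{H^s}^2.
\]
The upper bounds now follow from Theorem~\ref{thm:stable}.

For the lower bound, let $V$ be spanned by the functions with
$F(\zeta)=\prod_{k\le m}\cos(\pi j_k\zeta_k)$, where $0\le j_k\le4b_k/h$. Then
$\dim V\ge4^mN$. On $\Bcal$, the frequency vectors $(\pi j_k/b_k)_k$ have length at most
$4\pi\sqrt m/h$, so $\|f\|_{H^s}\lesssim(\sqrt m/h)^s\|f\|$ on $V$. We apply
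Lemma~\ref{lem:lower}.
\end{proof}

For algebraic weights, no average over the sample size is needed.

\begin{corollary}\label{cor:algebraic}
Let $b_k=k^{-r}$ with $r>1/2$, and let $s\in\Nbb$. For all sufficiently large $N$ and all
$\log N\le d\le\infty$, there holds
\[
\Ebb\|I_Nf\|^2\lesssim\|f\|^2,\qquad
\Ebb\|f-I_Nf\|^2\lesssim(\log N)^{-s(2r+1)}\|f\|_{H^s}^2.
\]
This rate is optimal among all sampling methods with $N$ sites. If $d=\infty$, then
$\Ebb\|f-I_Nf\|^2\to0$ for every $f\in L^2$.
\end{corollary}

\begin{proof}
By Remark~\ref{rem:examples}, we have $N^{1/m}\lesssim1$ and
$h^2/m\sim(\log N)^{-2r-1}$. The estimates and their optimality follow from
Theorem~\ref{thm:stable} with $D_N(f)\le\|f\|^2$ and from Theorem~\ref{thm:main}. The last
claim follows since $H^1$ is dense in $L^2$.
\end{proof}

\begin{remark}
The corollary does not extend to arbitrary quasi-uniform sites. By \eqref{eq:gauss} with
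$a=4$, a ball of radius $h\sqrt m/8$ has measure less than $1/N$. For $b_k=k^{-r}$ and
$d=\infty$, any $N$ points thus have a fill distance $\gtrsim(\log N)^{1/2-r}$. Now let $l$
be large and $\varepsilon^2:=\sum_{k>l}b_k^2\sim l^{1-2r}$. Take a maximal
$\varepsilon$-separated subset of the face on which all coordinates beyond the $l$-th
vanish, and let $N$ be its cardinality. Its separation distance and its fill distance in
$\Bcal$ both lie in $[\varepsilon,2\varepsilon]$. It is hence quasi-uniform, and
$l\lesssim\log N$. The $(l+1)$-th coordinate function has the interpolant zero, a bounded
$H^s$-norm, and an $L^2$-norm $\gtrsim(\log N)^{-r}$. This misses the optimal rate for
every $s$.
\end{remark}

\section{Parametric functions of finite smoothness}\label{sec:param}
In uncertainty quantification, the function $F$ on $[0,1]^d$ is given and the scaling
$b_k$ is chosen by the user. For smooth input data, one has weighted bounds on all
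derivatives of $F$, see \cite[Section 6.3]{HMQ}. As a model for non-smooth data, we assume
such bounds only up to a finite order and define
\[
\mathcal W^s_\rho:=\Big\{F:\|\partial^\alpha F\|\le\prod_kk^{-\rho\alpha_k}
\text{ for all }|\alpha|\le s\Big\}.
\]
As before, $f$ denotes the corresponding function on $\Bcal$.

\begin{theorem}\label{thm:param}
Let $s\in\Nbb$, $b_k=k^{-r}$, $r,\rho>1/2$ and $\rho\neq r+1/2$. For all sufficiently large
$N$ and all $\log N\le d\le\infty$, there holds
\[
\sup_{F\in\mathcal W^s_\rho}\big(\Ebb\|f-I_Nf\|^2\big)^{1/2}
\sim(\log N)^{-s\min\{\rho,r+1/2\}}.
\]
For every sampling method with $N$ sites, the corresponding supremum is
$\gtrsim(\log N)^{-s\rho}$. Hence kernel interpolation has the optimal order if
$r>\rho-1/2$, and it does not if $r<\rho-1/2$.
\end{theorem}

\begin{proof}
Recall that $m\sim\log N$ and $h\sim m^{-r}$. We choose $\theta$ so small that
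$2r\theta<2\rho-1$. Then
\[
\frac1m\sum_ka_kk^{-2\rho}\lesssim\frac1m\sum_{k\le m}\Big(\frac km\Big)^{2r}k^{-2\rho}
+\frac1m\sum_{k>m}\Big(\frac km\Big)^{2r\theta}k^{-2\rho}
\lesssim m^{-2\min\{\rho,r+1/2\}}.
\]
The first term in Theorem~\ref{thm:jackson} is at most the $s$-th power of the left-hand
side, and the other two are $\lesssim e^{-cm}$. Theorem~\ref{thm:stable} yields the upper
bound.

Next, let $l:=\lfloor\log N\rfloor$, and let $V$ be spanned by the functions
$\prod_{k\le l}\cos(\pi j_k\zeta_k)$ with $0\le j_k\le7$. Then $\dim V=8^l\ge2N$, and the
sphere of radius $(7\pi)^{-s}l^{-\rho s}$ in $V$ lies in $\mathcal W^s_\rho$.
Lemma~\ref{lem:lower} gives the lower bound for all sampling methods.

It remains to show that the error of $I_N$ is $\gtrsim m^{-s(r+1/2)}$. Let $J\in\Nbb$. In the
span of $\cos(\pi j\zeta_1)$, $0\le j\le J$, there is a function $F$ with $\|F\|=1$ which is
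orthogonal to all polynomials in $\zeta_1$ of degree less than $J$. We have
$(\pi J)^{-s}F\in\mathcal W^s_\rho$. We claim that $(f,A_tf)_{L^2}\le N^{-3}$ for all $t$ if
$J$ is a large multiple of $\sqrt m/h$.

Fix $T=C/h^2$ with $C$ large. For $t\ge T$, integration over the coordinates $2,\dots,m$
gives
\[
(f,A_tf)_{L^2}\le\big(\sqrt{\pi/T}/h\big)^{m-1}\le N^{-3}.
\]
For $t<T$, the quantity $(f,A_tf)_{L^2}$ is at most the mean of
$|\int_0^1F(\zeta_1)e^{\mathrm i\xi\zeta_1}\dd\zeta_1|^2$ over a centered normal variable
$\xi$ of variance $2t$. By Taylor's formula, the integral has modulus at most
$\min\{1,(e|\xi|/J)^J\}$. Distinguishing whether $|\xi|\le J/e^2$, we find
\[
(f,A_tf)_{L^2}\le e^{-2J}+2e^{-J^2/(4e^4T)}.
\]
This is at most $N^{-3}$ for a suitable $J\sim\sqrt m/h\sim m^{r+1/2}$, and the claim is
proved.

Lemma~\ref{lem:schur} now implies
\[
\Ebb(I_Nf,f)_{L^2}^2\le(f,Af)_{L^2}\,\Ebb\|I_Nf\|_\Hcal^2\lesssim N^{-2}h^{-2\nu},
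\]
which tends to zero. For large $N$, we conclude
$\Ebb\|f-I_Nf\|^2\ge\Ebb\big(1-(I_Nf,f)_{L^2}\big)^2\ge1/2$. Scaling $F$ by $(\pi J)^{-s}$
completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have shown that Mat\'ern interpolation at Monte Carlo points is stable in $L^2$ and has
the optimal order on every Sobolev space $H^s$, $s\in\Nbb$, when the dimension weights are
$k^{-r}$ with $r>1/2$ and $\log N\le d\le\infty$. For other regular weights in the regime
\eqref{eq:regime}, we proved this only on average over the sample size, and we do not know
whether the factor $N^{4\nu/m}$ can be removed for a single $N$. A fixed finite dimension and
general exponentially decaying weights lie outside \eqref{eq:regime}, and the case
$\rho=r+1/2$ of Theorem~\ref{thm:param} is not settled. All statements concern the exact
interpolant. The error and the cost of a compressed kernel matrix have not been analyzed
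here.

\end{document}
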